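# Joint Constraints in Reverse Convex Programming: Worst-Case Gaps for Concave Quadratic Covering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A reverse convex programming (RCP) problem with $m$ concave constraints may be relaxed by replacing them with $K$ nonnegative combinations, or *joint constraints*. Bunin suggested this as a route to homotopy methods for problems with too many active sets. The present work bounds what the best such relaxation loses when the constraints are $x^TQ_ix\ge1$, with $Q_i$ positive semidefinite, and the cost is either a positive linear function on the nonnegative orthant or the Euclidean norm. For every fixed number $n\ge3$ of variables and all $K\le m/2$, the worst-case ratio of the optimal value to the best relaxed value is
$$\Theta\!\left(\frac{m}{K^{1/(n-1)}\ln 2K}\right).$$
With at least $1+\log_2 2K$ variables, the ratio can reach a constant times $(m-K)/\ln^2 2K$, while for the Euclidean cost it never exceeds $2(m-K)+1$. Separable problems behave much better: for the linear cost and diagonal $Q_i$, the worst case over all dimensions lies between $\sqrt{m/K}$ and $7\sqrt{m/K}$.

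**Keywords** Reverse convex programming · Joint constraints · Surrogate duality · Homotopy methods · Plank coverings

## 1 Introduction

This work concerns the RCP problem
$$\begin{array}{ll}\underset{x}{\text{minimize}} & c^Tx\\ \text{subject to} & g_i(x)=1-x^TQ_ix\le0,\quad i=1,\dots,m\\ & x\ge\mathbf 0\end{array}\tag{1}$$
in the variables $x\in\mathbb R^n$, together with its Euclidean counterpart
$$\begin{array}{ll}\underset{x}{\text{minimize}} & \|x\|_2\\ \text{subject to} & g_i(x)=1-x^TQ_ix\le0,\quad i=1,\dots,m.\end{array}\tag{2}$$
The standing assumptions are:

A1. Each $Q_i$ is symmetric, positive semidefinite and nonzero.

A2. Every entry of $c$ is positive, and $n\ge2$.

By A1, the constraints are concave. Both problems are also feasible, since finitely many proper subspaces cannot cover the orthant. Together with A2, this gives a positive optimal value $v$ that is attained. A redundant upper bound on the cost makes the feasible set compact without changing any value discussed below.

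The active-set method of Ueing [16], analyzed by Hillestad and Jacobsen [13] and developed by Bunin [4], solves an RCP problem by examining sets of $n$ constraints. Problem (1) has $\binom{m+n}{n}$ such sets. The case of a single diagonal constraint is Example 6 of [4], where it shows that the method can scale well with $n$. For problems with many constraints, Section 6 of [4] suggests adding constraints together. The sums are again concave, so they define a smaller RCP problem whose value is a lower bound. A sequence of such problems might then close the gap cheaply. The question addressed here is how small these problems can be.

In other literature, joint constraints are called surrogate constraints. Relaxations with several of them go back to Glover [10], and were developed for nonconvex mixed-integer programming by Müller et al. [15]. For Problem (2), the best *single* joint constraint gives the semidefinite programming bound. Luo, Sidiropoulos, Tseng and Zhang [14] proved that its worst-case ratio is $\Theta(m^2)$ for the squared norm, and hence $\Theta(m)$ for the norm. That is the closest earlier result. Aggregation has also been studied through the convex hulls that it generates, both for integer programs [3] and for quadratic inequalities [2,9]. No published determination of how the ratio for (1) or (2) depends on the number of joint constraints is known to the author.

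Let $v_K$ be the best lower bound obtainable from $K$ joint constraints, where $1\le K\le m$. A two-variable example suggests that $v/v_K$ should be at most of order $m/K$, so that halving the number of constraints would cost a constant factor. This turns out to be false as soon as there are three variables. The contributions are:

– For fixed $n\ge3$ and $K\le m/2$, the worst-case ratio for either problem has exact order $m/(K^{1/(n-1)}\ln2K)$. With three variables, halving the number of constraints can cost a factor of order $\sqrt m/\ln m$.

– For $n\ge1+\log_22K$, the worst-case ratio for either problem is at least $(m-K)/(172\log_2^22K)$. For Problem (2) it is at most $2(m-K)+1$ in every dimension. Thus the lower bound of [14] survives, up to a squared logarithm, when one joint constraint is replaced by $m/2$ of them.

– For Problem (1) with diagonal $Q_i$, the worst-case ratio over all dimensions has exact order $\sqrt{m/K}$.

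Section 2 defines the relaxations and restates them in terms of coverings. Section 3 constructs the hard problems, and Section 4 proves the upper bounds. Section 5 treats separable constraints. Section 6 draws the consequences for homotopy methods and lists what is left open.

## 2 Joint-Constraint Relaxations

### 2.1 The Best Bound from $K$ Joint Constraints

**Definition 1 (Joint-Constraint Gap)**
Let $\Lambda\in\mathbb R_+^{K\times m}$ have rows that sum to 1. Denote by $v(\Lambda)$ the optimal value of (1) or (2) when the $m$ concave constraints are replaced by
$$\sum_{i=1}^m\Lambda_{ji}\,g_i(x)\le0,\qquad j=1,\dots,K,\tag{3}$$
and put $v_K=\sup_\Lambda v(\Lambda)$. The supremum of $v/v_K$ over all instances with $n$ variables and $m$ concave constraints is written $\rho_L(n,m,K)$ for Problem (1) and $\rho_N(n,m,K)$ for Problem (2). A statement about $\rho$ applies to both.

In Problem (1), the bounds $x\ge\mathbf0$ are retained and do not count towards $K$. Rows of $\Lambda$ may be repeated, so $v_1\le v_2\le\dots\le v_m=v$.

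One admissible choice is to keep a nonempty set $S$ of at most $K$ original constraints and discard the rest. Its value is written $v(S)$, and $v(S)\le v_K$.

Restricting to linear combinations loses nothing against other concave ways of joining constraints.

**Lemma 1 (Concave Joins Are Dominated by Linear Ones)**
*Let $\psi:\mathbb R^m\to\mathbb R$ be concave, with $\psi(y)\le0$ for all $y\le\mathbf0$. Then there is a $\lambda\ge\mathbf 0$, with entries summing to 1, such that $\lambda^Ty\le0$ implies $\psi(y)\le0$.*

*Proof* The set $\{\psi>0\}$ is open and convex, and it misses the nonpositive orthant. If it is empty, any $\lambda$ will do. Otherwise, separation gives $\lambda\ne\mathbf0$ with $\lambda^Ty>\sup_{z\le\mathbf0}\lambda^Tz$ whenever $\psi(y)>0$. The supremum is finite, so $\lambda\ge\mathbf0$ and the supremum is 0. It remains to normalize $\lambda$. □

**Example 1 (Evenly Spaced Constraints)**
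Take Problem (1) with $n=2$, $c=(1,1)^T$ and the constraints
$$\big(x_1-\theta_i(x_1+x_2)\big)^2\ge1,\qquad\theta_i=\frac{2i-1}{2m}.$$
With $t=x_1/(x_1+x_2)\in[0,1]$, they read $c^Tx\ge1/|t-\theta_i|$, so that $v=2m$.

For a joint constraint with weights $\lambda$, one has $\sum_i\lambda_i(t-\theta_i)^2\ge(t-\sum_i\lambda_i\theta_i)^2$. Some $t\in[0,1]$ is at distance at least $1/(2K)$ from all $K$ weighted means, so $v_K\le2K$. If $m/K$ is an odd integer, equality is reached by keeping the constraints with $\theta_i=(2j-1)/(2K)$, $j=1,\dots,K$. The ratio is then exactly $m/K$.

### 2.2 The Covering Form

After scaling the variables, it may be assumed that $c=\mathbf1$. Let $X$ be the simplex $\{x\ge\mathbf0:\mathbf1^Tx=1\}$ for Problem (1), and the closed unit ball for Problem (2). Define the seminorms
$$N_i(x)=(x^TQ_ix)^{1/2}.$$
The cost and the $N_i$ are positively homogeneous, which gives
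$$\frac1{v(S)}=\max_{x\in X}\ \min_{i\in S}N_i(x).\tag{4}$$

Multiplying all the $Q_i$ by the same positive number leaves the ratios unchanged, so one may normalize to $v=1$. The sets $\{N_i\le1\}$ then cover $X$. Moreover, $v/v(S)\le D$ holds exactly when the dilated sets $\{N_i\le D\}$, $i\in S$, cover $X$.

A *plank* is the closed region between two parallel hyperplanes. The *oscillation* of a function on a compact set is its maximum minus its minimum there. The following standard estimate will be used twice.

**Lemma 2 (Volume of a Plank)**
*Let $\sigma\subset\mathbb R^d$ be a compact convex set with nonempty interior. If an affine function $\ell$ has oscillation $W>0$ on $\sigma$, then $\{|\ell|\le1\}$ contains at most a fraction $2d/W$ of the volume of $\sigma$.*

*Proof* Let $h$ be the width of $\sigma$ in the direction of $\nabla\ell$. Take a section of $\sigma$ by a level set of $\ell$, and let $A$ be its $(d-1)$-dimensional volume. Joining it to a minimizer and a maximizer of $\ell$ gives a double cone in $\sigma$ of volume $Ah/d$. Hence $A\le d\operatorname{vol}(\sigma)/h$. Integrating across the plank, whose width is $2h/W$, gives the claim. □

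## 3 A Lower Bound on the Joint-Constraint Gap

The construction uses $K+1$ points of low cost, called *witnesses*, placed on a grid. Each witness violates only its own group of constraints. A joint constraint can give more than half of its weight to only one group, so some witness nearly satisfies all $K$ joint constraints.

The difficulty is to exclude *every* point of cost at most $R$, for large $R$, without making any witness violate a constraint outside its group. This is done with planks that become geometrically thinner near the grid hyperplanes, in the manner of the exponential grids used for coresets [11]. Their number is small because many witnesses share each grid hyperplane.

**Theorem 1 (Lower Bound)**
*Let $d$ and $k$ be integers with $1\le d\le n-1$, $k\ge2$ and $k^d>K$. Then*
$$\rho(n,m,K)\ge\frac{m-K}{124\,d^2k\ln k}.\tag{5}$$
*The bound holds even if all the $Q_i$ are required to have rank one.*

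*Proof* Put $H=d^2k\ln k$ and $R=\lfloor(m-K)/(31H)\rfloor$. If $R=0$, then (5) follows from $v\ge v_K$. Assume therefore that $R\ge1$. An instance with $v>R$ and $v_K\le2$ will be constructed. Since $R\ge(m-K)/(62H)$, this proves (5).

*Step 1: Witnesses.* Introduce the linear form $x_0=\mathbf1^Tx$ for Problem (1), and $x_0=x_n$ for Problem (2). In both cases the forms $x_0,x_1,\dots,x_d$ are linearly independent, and each is bounded in absolute value by the cost of an admissible $x$. Set
$$\eta=\frac1{2dk},\qquad\varepsilon=k^{-2d},\qquad G=\{0,\eta,\dots,(k-1)\eta\}.$$

Let $\mathcal W$ consist of the first $K+1$ words of $\{0,\dots,k-1\}^d$ in lexicographic order. For $a\in\mathcal W$, define the witness $x^a$ by $x^a_i=\eta a_i$ for $1\le i\le d$, by $x_i^a=0$ for $d<i<n$, and by choosing $x_n^a$ so that $x_0^a=1$. Since $\sum_i\eta a_i\le1/2$, the witness is nonnegative and has cost 1 in Problem (1). In Problem (2) it has cost at most $\sqrt{5/4}$.

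Let $w$ be the last word of $\mathcal W$, and put
$$\mathcal B=\mathcal W\cup\{(w_1,\dots,w_{j-1},h):1\le j\le d,\ w_j<h\le k-1\}.$$
Every word of length $d$ has exactly one prefix in $\mathcal B$, where a word counts as a prefix of itself. Consequently,
$$|\mathcal B|\le\min\{k^d,\ K+dk\}.\tag{6}$$

For $b=(b_1,\dots,b_j)\in\mathcal B$, define
$$L_b(x)=\sum_{i=1}^jk^{i-1}\Big(\frac{x_i}\eta-b_ix_0\Big).$$
If $a\in\mathcal W$ and $b\ne a$, then $b$ is not a prefix of $a$. By uniqueness of base-$k$ expansions, $L_b(x^a)$ is then a nonzero integer.

*Step 2: Constraints.* Define
$$\Theta=\big\{\gamma\pm\varepsilon\eta(1+1/R)^j:\ \gamma\in G,\ j\in\mathbb Z_{\ge0},\ \varepsilon\eta(1+1/R)^j\le1\big\}\setminus G.$$
Impose the three families
$$|x_0-\varphi x_i|\ge\tfrac12,\qquad 1\le i\le d,\quad\varphi\in\tfrac1{2R}\mathbb Z,\quad|\varphi|\le1,\tag{7}$$
$$|x_i-\theta x_0|\ge\operatorname{dist}(\theta,G),\qquad1\le i\le d,\quad\theta\in\Theta,\tag{8}$$
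$$|L_b(x)-\zeta x_0|\ge\tfrac12,\qquad b\in\mathcal B,\quad\zeta\in\tfrac1{4R}\mathbb Z,\quad|\zeta|\le k^{-d}.\tag{9}$$
Each constraint has the form $|q^Tx|\ge\beta$ with $q\ne\mathbf0$ and $\beta>0$. It therefore corresponds to the rank-one matrix $Q=qq^T/\beta^2$.

Family (7) has at most $5dR$ members.

For family (8), note that $1/(\varepsilon\eta)=2dk^{2d+1}\le k^{4d}$ and $\ln(1+1/R)\ge1/(2R)$. So at most $1+8Rd\ln k\le10Rd\ln k$ exponents $j$ occur in $\Theta$, and the family has at most $20RH$ members.

By (6), family (9) has at most $|\mathcal B|(1+8Rk^{-d})\le K+dk+8R$ members.

The total is at most
$$K+20RH+R(5d+dk+8)\le K+20RH+7.5\,Rd^2k\le K+31RH\le m.$$
A constraint of (7) is repeated until there are exactly $m$.

*Step 3: The optimal value exceeds $R$.* Suppose that $x$ is feasible and has cost at most $R$. Then $|x_i|\le R$ for $i=0,\dots,d$.

Suppose first that $|x_0|\le|x_i|$ for some $i\in\{1,\dots,d\}$. If $x_i=0$, then (7) fails. Otherwise some admissible $\varphi$ is within $1/(4R)$ of $x_0/x_i$, so $|x_0-\varphi x_i|\le1/4$ and (7) fails again. Hence $x_0\ne0$, and $t_i=x_i/x_0$ lies in $(-1,1)$ for $i=1,\dots,d$.

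Next, let $\gamma$ be a point of $G$ nearest to $t_i$, and put $\delta=|t_i-\gamma|$. Since $0\in G$, one has $\delta<1$. Suppose that $\delta\ge\varepsilon\eta$, and choose $\delta'=\varepsilon\eta(1+1/R)^j$ with $\delta'\le\delta<(1+1/R)\delta'$. Let $\theta$ be the point between $\gamma$ and $t_i$ at distance $\delta'$ from $\gamma$. Then $\gamma$ is also nearest to $\theta$, so $\theta\in\Theta$ and
$$|x_i-\theta x_0|\le R(\delta-\delta')<\delta'=\operatorname{dist}(\theta,G).$$
This contradicts (8). There is therefore a word $a\in\{0,\dots,k-1\}^d$ with $|t_i/\eta-a_i|<\varepsilon$ for all $i$.

Let $b$ be the prefix of $a$ in $\mathcal B$. Then $|L_b(x)/x_0|<\varepsilon k^d=k^{-d}$. Round $L_b(x)/x_0$ towards zero to a multiple $\zeta$ of $1/(4R)$. This $\zeta$ is admissible in (9), and $|L_b(x)-\zeta x_0|\le1/4$, a contradiction. Thus $v>R$.

*Step 4: Every relaxation has value at most 2.* Each witness satisfies (7), because $0\le x_i^a\le1/2$ for $1\le i\le d$. It satisfies (8), because these coordinates lie in $G$. It also satisfies every constraint of (9) with $b\ne a$, because $|L_b(x^a)|\ge1$ and $|\zeta|\le1/2$.

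Call the constraints of (9) with $b=a$ the *group* of $a$. The $K+1$ groups are disjoint, so each row of $\Lambda$ gives total weight greater than $1/2$ to at most one of them. Hence some group, say that of $a$, receives weight at most $1/2$ from every row. It follows that
$$\sum_{i=1}^m\Lambda_{ji}\,(x^a)^TQ_ix^a\ge\tfrac12,\qquad j=1,\dots,K.$$
The point $\sqrt2\,x^a$ therefore satisfies (3), and its cost is less than 2. As $\Lambda$ was arbitrary, $v_K\le2$. □

Two choices of the grid are of particular interest.

**Corollary 1 (Fixed and Logarithmic Dimension)**
*For all $n\ge2$,*
$$\rho(n,m,K)\ge\frac{m-K}{248\,(n-1)^2\,K^{1/(n-1)}\ln2K}.\tag{10}$$
*If $n\ge1+\log_22K$, then*
$$\rho(n,m,K)\ge\frac{m-K}{172\log_2^22K}.\tag{11}$$

*Proof* For (10), take $d=n-1$ and $k=\lfloor K^{1/d}\rfloor+1\le2K^{1/d}$. For (11), take $k=2$ and $d=\lfloor\log_22K\rfloor$. □

These bounds also hold within the class of strictly concave constraints. Adding $\delta I$ to every $Q_i$ cannot increase $v_K$, and by (4) the optimal value tends to $v$ as $\delta\downarrow0$.

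## 4 Upper Bounds by Constraint Selection

Both upper bounds in this section are obtained by keeping some of the original constraints. Both are proved in the covering form of Section 2.2.

### 4.1 A Bound in Terms of the Number of Removed Constraints

Bang's theorem [1] states that if finitely many planks cover a convex body, then the sum of their widths is at least the minimal width of the body. Here it is applied after discarding the constraints that exclude the thinnest sets.

**Theorem 2 (Removing $m-K$ Constraints)**
*There is a set $S$ of $K$ constraints such that*
$$\frac v{v(S)}\le\begin{cases}8(n-1)(m-K)+1&\text{for Problem (1)},\\[2pt]2(m-K)+1&\text{for Problem (2)}.\end{cases}\tag{12}$$

*Proof* Assume that $K<m$, and normalize to $v=1$. Order the constraints so that the numbers $M_i=\max_XN_i$ are nondecreasing. Put $S=\{1,\dots,K\}$ and $M=M_K$.

Suppose that $D\ge2$ and that some $x\in X$ has $N_i(x)>D$ for all $i\in S$. By (4), it suffices to show that $D$ is at most the right-hand side of (12).

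Since $M>D$, the number $t=(D-1)/(2M)$ lies in $(0,1)$. Let $X'=x+t(X-x)\subset X$. For $z\in X$ and $i\in S$,
$$N_i\big(x+t(z-x)\big)\ge N_i(x)-2tM>1.$$
Thus $X'$ is covered by the sets $\{N_i\le1\}$ with $i>K$.

For each $i>K$, choose $z^i\in X$ with $N_i(z^i)=M_i$, and put $\ell_i(y)=(z^i)^TQ_iy/M_i$. The Cauchy–Schwarz inequality gives $|\ell_i|\le N_i$, while $\ell_i(z^i)=M_i\ge M$. In particular, the $m-K$ sets $\{|\ell_i|\le1\}$ cover $X'$.

In Problem (2), $X'$ is a ball of diameter $2t$, and these sets are planks of width at most $2/M$. Bang's theorem gives $2(m-K)/M\ge2t$, that is, $D\le2(m-K)+1$.

In Problem (1), if $\{|\ell_i|\le1\}$ meets $X$, then $\ell_i$ has oscillation at least $M-1\ge M/2$ on $X$. Its oscillation on $X'$ is then at least $(D-1)/4$. Lemma 2, applied in the affine hull of $X$, gives $1\le8(n-1)(m-K)/(D-1)$. □

### 4.2 The Sharp Order in Fixed Dimension

Two results from discrete geometry are needed.

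– *Cuttings* (Chazelle and Friedman [6]; see also [5]). Given $h$ hyperplanes in $\mathbb R^d$ and a number $r\ge1$, the space can be covered by $O_d(r^d)$ closed, possibly unbounded, simplices such that the interior of each meets at most $h/r$ of the hyperplanes.

– *Nets* (Haussler and Welzl [12]). Let a family of subsets of $\{1,\dots,m\}$ have VC dimension at most $\nu$, and let $0<\epsilon\le1/2$. Then some set of $O_\nu(\epsilon^{-1}\ln\epsilon^{-1})$ elements meets every member of the family that has more than $\epsilon m$ elements.

The cutting supplies the power of $K$, as it does in range searching, where the same exponent governs crossing numbers [7]. The logarithm comes from the net. At a point missed by all the selected dilates, few of the other dilates are present. Each remaining constraint can then cover an appreciable part of a neighborhood of that point only on a bounded range of scales.

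**Theorem 3 (Upper Bound in Fixed Dimension)**
*For each $n\ge3$ there is a constant $C_n$ such that every instance of (1) or (2) has a set $S$ of at most $K$ constraints with*
$$\frac v{v(S)}\le C_n\,\frac m{K^{1/(n-1)}\ln2K}.\tag{13}$$

*Proof* All constants in this proof depend only on $n$. For bounded $K$, the claim follows from Theorem 2, so $K$ may be assumed sufficiently large.

Consider Problem (1) first. Normalize to $v=1$, put $d=n-1\ge2$, and identify the affine hull of $X$ with $\mathbb R^d$. Write
$$x^TQ_ix=\tau_i^2\sum_{j=1}^n\ell_{ij}(x)^2,$$
with linear forms $\ell_{ij}$ and numbers $\tau_i\in[1,2]$. Put
$$B_i=\max_j|\ell_{ij}|,\qquad E_i=\{B_i\le1\}.$$
Then $B_i\le N_i\le2\sqrt n\,B_i$, so the sets $E_i$ cover $X$.

The *walls* of $i$ are the hyperplanes $\{\ell_{ij}=\pm1\}$, for those $\ell_{ij}$ that are nonconstant on $\mathbb R^d$. The $\tau_i$ can be chosen one after another so that different indices have no wall in common.

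*Step 1: Selection.* Fix a number $D\ge2$, to be specified later.

Apply the cutting theorem to the at most $2nm$ walls, with $r$ a small constant multiple of $K^{1/d}$. Intersect the simplices with $X$, and retain the intersections that have nonempty interior. This covers $X$ by at most $K/2$ compact convex cells. The interior of each cell meets at most $\alpha mK^{-1/d}$ walls, for a constant $\alpha\ge1$. For each cell $\sigma$, select one index $i$ that minimizes $\max_\sigma B_i$.

Next, consider the family of sets
$$A(x)=\{i:B_i(x)\le D\},\qquad x\in X.$$
The trace of $A(x)$ on any $u$ indices is determined by the position of $x$ relative to at most $2nu$ hyperplanes. There are thus $O_n(u^d)$ traces, and the VC dimension is bounded independently of $D$. By the net theorem, one can select at most $K/2$ indices that meet every $A(x)$ with more than $\beta m(\ln K)/K$ elements. Here $\beta\ge1$ is a constant independent of $D$.

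Let $S$ consist of all the selected indices, so that $|S|\le K$.

*Step 2: An uncovered point.* Suppose that some $x\in X$ has $B_i(x)>D$ for all $i\in S$. Let $\sigma$ be a cell containing $x$. The two selection rules give
$$\max_\sigma B_i>D\ \ \text{for every }i,\qquad|A(x)|\le\beta m\frac{\ln K}K.\tag{14}$$

Let $J$ be the set of indices $i$ for which $E_i$ meets the interior of $\sigma$. If no wall of such an index met that interior, then $E_i$ would contain $\sigma$, contrary to (14). Hence
$$|J|\le\alpha mK^{-1/d}.\tag{15}$$

For $i\in J$, let $W_i$ be the largest oscillation on $\sigma$ among $\ell_{i1},\dots,\ell_{in}$. On $\sigma$, the function $B_i$ takes both a value at most 1 and a value above $D$. Therefore $W_i\ge D-1\ge D/2$.

*Step 3: Averaging over scales.* For $0<t\le1$, put $\sigma_t=x+t(\sigma-x)\subset\sigma$. The sets $E_i$ with $i\in J$ cover $\sigma_t$ up to measure zero. By Lemma 2, each $E_i$ contains at most a fraction $2d/(tW_i)$ of $\sigma_t$.

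If $i\notin A(x)$, then $B_i(x)>D$. In that case $E_i$ can meet $\sigma_t$ only when $tW_i\ge D/2$. Separating the indices in $A(x)$ from the others gives
$$1\le\frac{4d\,|A(x)|}{tD}+\sum_{i\in J\setminus A(x)}\frac{2d}{tW_i}\,\mathbb 1\Big[t\ge\frac D{2W_i}\Big].\tag{16}$$

Integrate (16) against $dt/t$ over $[K^{-1/3},1]$. Whatever the value of $W_i$, each term of the sum contributes at most
$$\int_{D/(2W_i)}^\infty\frac{2d}{W_i}\,\frac{dt}{t^2}=\frac{4d}D.$$
Since $d\ge2$, one has $K^{-2/3}\ln K\le6K^{-1/2}\le6K^{-1/d}$. Together with (14) and (15), this yields
$$\frac{\ln K}3\le\frac{4d}D\Big(|A(x)|\,K^{1/3}+|J|\Big)\le\frac{4d(\alpha+6\beta)\,m}{D\,K^{1/d}}.$$

This inequality is false for
$$D=\frac{13d(\alpha+6\beta)\,m}{K^{1/d}\ln K},$$
and this $D$ is at least 2 because $m\ge K\ge K^{1/d}\ln K$. With this choice, every $x\in X$ therefore has $B_i(x)\le D$ for some $i\in S$. By (4), $v/v(S)\le2\sqrt n\,D$, which proves (13) for Problem (1).

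*Step 4: The Euclidean cost.* On each of the $2^n$ orthants, minimize $\|x\|_1$ subject to the constraints of (2). After sign changes, this is an instance of (1) with optimal value at least $v$.

Apply the result just proved to each orthant with $\lfloor K/2^n\rfloor$ constraints, and let $D'$ be the resulting bound on the ratio. Let $S$ be the union of the $2^n$ selected sets. Any $x$ satisfying the constraints in $S$ lies in some orthant, so
$$\|x\|_2\ge\frac{\|x\|_1}{\sqrt n}\ge\frac v{\sqrt n\,D'}.$$
Replacing $K$ by $\lfloor K/2^n\rfloor$ changes the right-hand side of (13) by at most a constant factor. □

Combining (10) with Theorem 3, and (11) with Theorem 2, gives the main conclusions.

**Corollary 2 (Worst-Case Gap)**

*(i) For each fixed $n\ge3$, uniformly in $1\le K\le m/2$,*
$$\rho(n,m,K)=\Theta\!\left(\frac m{K^{1/(n-1)}\ln2K}\right).$$

*(ii) For $1\le K\le m$ and $n\ge1+\log_22K$,*
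$$\frac{m-K}{172\log_2^22K}\le\rho_N(n,m,K)\le2(m-K)+1.$$

The lower bounds allow arbitrary weights, whereas the upper bounds only discard constraints. In the range of (i), joining constraints thus improves the worst-case guarantee over discarding them by at most a constant factor.

## 5 Separable Constraints

When the $Q_i$ are diagonal, as in Example 6 of [4], solutions for different groups of constraints can be combined without cancellation. This allows a greedy argument, with costs charged as in the usual analysis of set covering [8].

**Theorem 4 (Gap for Separable Constraints)**
*If every $Q_i$ in Problem (1) is diagonal, then $v\le7\sqrt{m/K}\;v_K$, for any $n$.*

*Proof* Take $c=\mathbf1$ and substitute $y_j=x_j^2$. The constraints become $q_i^Ty\ge1$, where $q_i\ge\mathbf0$ is the diagonal of $Q_i$. The cost becomes $f(y)=\sum_j\sqrt{y_j}$, which is subadditive on $y\ge\mathbf0$ and satisfies $f(\mu y)=\sqrt\mu f(y)$. It is therefore enough to satisfy the constraints in batches and add the resulting vectors.

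Suppose that $u$ constraints remain. If $u\le K$, they can all be satisfied at cost at most $v_K$.

Otherwise, put $t=\lfloor u/K\rfloor\ge u/(2K)$ and choose $K$ disjoint groups of $t$ remaining constraints. Join each group with equal weights. This relaxation has a solution $y$ with $f(y)\le v_K$.

Within each group, the numbers $\min\{q_i^Ty,\,t\}$ sum to at least $t$. Arrange all $Kt$ of these numbers as $z_1\ge z_2\ge\cdots$. There must be an $s$ with $z_s\ge tK^2/(4s^2)$, since otherwise
$$Kt\le\sum_{s=1}^{Kt}z_s<t\int_0^\infty\min\Big\{1,\frac{K^2}{4\xi^2}\Big\}\,d\xi=Kt.$$
The vector $4s^2y/(tK^2)$ then satisfies $s$ of the remaining constraints, at cost at most
$$\frac{2s\,v_K}{K\sqrt t}\le s\,\frac{2\sqrt2\,v_K}{\sqrt{Ku}}\le\sum_{j=u-s+1}^u\frac{2\sqrt2\,v_K}{\sqrt{Kj}}.$$

Remove these $s$ constraints and repeat. Summing over all the batches gives
$$v\le v_K+\sum_{j=1}^m\frac{2\sqrt2\,v_K}{\sqrt{Kj}}\le\big(1+4\sqrt2\sqrt{m/K}\big)v_K\le7\sqrt{m/K}\;v_K.\qquad\square$$

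**Example 2 (Tightness in the Separable Case)**
Let $n=m$ and $c=\mathbf1$, and impose $x_i^2\ge1$ for all $i$, so that $v=m$.

For any $\Lambda$, minimize $\mathbf1^Ty$ subject to $\Lambda y\ge\mathbf1$ and $y\ge\mathbf0$. Since $y=\mathbf1$ is feasible, the optimal value is at most $m$. An optimal vertex has at most $K$ positive entries, so it satisfies $\sum_j\sqrt{y_j}\le\sqrt{Km}$ by the Cauchy–Schwarz inequality. Hence
$$v/v_K\ge\sqrt{m/K}.$$
When $K$ divides $m$, joining equal groups attains equality. Keeping $K$ of the original constraints gives only the ratio $m/K$, so here joining is substantially better than discarding.

## 6 Concluding Remarks: The Limits of Joint-Constraint Homotopy

The bound $v_K$ is optimized over all weights and is nondecreasing in $K$. A single instance from Theorem 1 therefore defeats every sequence of relaxations with at most $K$ joint constraints each, however the weights are adapted and however many problems are solved.

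In particular, fix $n\ge3$ and suppose that such a scheme must come within a constant factor $\gamma$ of the optimum on every instance of (1). By (10), it needs
$$K\ge m-248\,\gamma\,(n-1)^2\,m^{1/(n-1)}\ln2m=(1-o(1))\,m.$$
Since $\binom{K+n}n\big/\binom{m+n}n\ge(K/m)^n$, its largest relaxation has asymptotically as many candidate active sets as the original problem. For separable constraints, Theorem 4 shows that suitable weights exist as soon as $K\ge49m/\gamma^2$.

These statements concern relaxations on the whole domain. They do not cover schemes that combine joint constraints with branching or domain reduction. Nor is any claim made about the cost of finding the best weights.

Three questions remain open:

– In fixed dimension, the exact order is determined here only for $K\le m/2$. The bounds need not match when $m-K=o(m)$.

– In unrestricted dimension, the two bounds for Problem (2) differ by a factor of order $\ln^22K$. Closing this gap would show whether the binary grid of Section 3 is the most economical way to isolate $K+1$ witnesses.

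– For Problem (1), it is not determined whether the factor $n-1$ in Theorem 2 can be removed.
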